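# Prescribing Minsup Duality on Finite Dimensional Spaces of Linear Objectives

Claude

*Autonomous unpublished manuscript*

Fix a consistent system of closed convex constraints on $\mathbb{R}^n$ and let a linear objective vary. The recession criterion of Goberna, López and Volle gives minsup duality (primal attainment with no Lagrangian gap) on the relative interior of a convex cone of objectives. We determine what can happen on the boundary, by characterizing the triples formed by the cones of dual feasibility, primal attainment and zero gap. We do this for arbitrary index sets and for ordinary programs, whose triples all arise from a single $C^\infty$ constraint. In $\mathbb{R}^3$, for instance, minsup duality can hold along a circle of objectives exactly at the normal numbers. The characterizations extend to any finite dimensional space of objectives on a locally convex space, provided that one of these objectives satisfies the local compactness and recession hypotheses of the criterion. We also determine which restrictions survive without local compactness.

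*Keywords:* Convex infinite programming, minsup duality, duality gap, Clark-Duffin Theorem, nearly convex set

*Mathematics Subject Classification:* 90C25, 90C34, 49N15, 52A20

## 1. Introduction

Let $X$ be a locally convex Hausdorff space. By a *system* we mean a closed convex set $C\subset X$ together with proper lsc convex functions $f_t$, $t\in T$, such that
$$E:=\{x\in C: f_t(x)\le 0,\ t\in T\}\neq\emptyset .$$
Each $c\in X^*$ gives the problem
$$(P_c)\qquad \text{Minimize } -\langle c,x\rangle\quad\text{subject to } x\in E,$$
and its Lagrangian dual
$$(D_c)\qquad \text{Maximize } \inf_{x\in X}\big(L_\lambda(x)-\langle c,x\rangle\big)\quad\text{subject to }\lambda\in\mathbb{R}_+^{(T)}.$$
Here $\mathbb{R}_+^{(T)}$ consists of the finitely supported non-negative families, $i_C$ is the indicator function of $C$, and $L_\lambda:=i_C+\sum_{\lambda_t>0}\lambda_tf_t$. *Minsup duality* holds at $c$ when $\min(P_c)=\sup(D_c)\in\mathbb{R}$. For linear objectives, the criterion of Goberna, López and Volle reads as follows, $E_\infty$ being the recession cone of $E$.

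**Theorem 1.1 ([7, Theorems 4.7 and 4.8, Lemma 4.12]).** *Minsup duality holds at $c$ whenever*
$$\text{some } L_\lambda \text{ has weakly locally compact sublevel sets} \tag{1}$$
*and*
$$\{d\in E_\infty:\langle c,d\rangle\ge 0\}\ \text{ is a linear subspace.} \tag{2}$$

In [7], condition (1) is imposed on $L_\lambda-c$, which is equivalent by [7, Lemma 4.1]. It is automatic in $\mathbb{R}^n$, where Theorem 1.1 extends the Clark-Duffin Theorem [4].

To measure how far Theorem 1.1 can be improved, we attach to the system its *profile* $(M,A,Z)$, where
$$\begin{aligned}
M&:=\{c:\sup(D_c)>-\infty\},\\
A&:=\{c:(P_c)\text{ has an optimal solution}\},\\
Z&:=\{c:\inf(P_c)=\sup(D_c)\in\mathbb{R}\}.
\end{aligned}$$
Minsup duality holds exactly on the *minsup cone* $W:=A\cap Z$. In $\mathbb{R}^n$, condition (2) means that $c\in\operatorname{ri}M$ (cf. [7, Remarks 4.11 and 4.16]), so the criterion says nothing about the relative boundary of $M$.

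The later reverse duality theorem [3, Theorem 3.1] relaxes (1) but retains (2). Ernst and Volle [5] characterize the objectives, and the feasible sets, for which an ordinary program never has a gap. Systems having no gap for any objective are studied in [2] and [8], and the gap as a function of a parameter in [15] and [16]. To our knowledge, the sets that occur as minsup cones have not been identified, even in $\mathbb{R}^3$.

We prove that in $\mathbb{R}^n$ the profiles are exactly the triples of cones, with $M$ convex, such that:

- **(a)** $\operatorname{ri}M\subset A\subset\operatorname{cl}M$ and $\operatorname{ri}M\subset Z\subset M$;
- **(b)** $A$ is an $F_\sigma$ set;
- **(c)** for every face $\Phi$ of $M$, the set $Z\cap\operatorname{ri}\Phi$ is closed in $\operatorname{ri}\Phi$.

We call such triples *admissible*. Since (a) is essentially Theorem 1.1, conditions (b) and (c) are all that can be added to it in general.

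The necessary tools are collected in Section 2. Section 3 proves the above characterization and derives an intrinsic description of minsup cones. Section 4 characterizes the profiles of *ordinary* systems ($X=\mathbb{R}^n$, $T$ finite). Their minsup cones have a simple description for $n\le3$, which fails for $n\ge4$. Section 5 treats finite dimensional spaces of objectives on infinite dimensional spaces, with and without (1).

## 2. Notation and preliminary results

Until Section 5, $X=X^*=\mathbb{R}^n$, with Euclidean norm $|\cdot|$, closed unit ball $\mathbb{B}$ and unit sphere $\mathbb{S}$. Cones contain the origin and need not be convex. The negative dual of a cone $K$ is $K^-$. A set $S$ is *nearly convex* if $\operatorname{ri}\operatorname{co}S\subset S$. The support function of $S$ is the conjugate $i_S^*$.

Sublinear functions take values in $\mathbb{R}\cup\{+\infty\}$ and vanish at $0$. We write $\operatorname{epi}_s h:=\{(c,r):h(c)<r\}$. In Euclidean spaces the $F_\sigma$ sets are the $\sigma$-compact sets, so their continuous images are again $F_\sigma$. An $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets.

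Given a system, we put
$$p(c):=-\inf(P_c)=i_E^*(c),\qquad h(c):=-\sup(D_c)=\inf_{\lambda\in\mathbb{R}_+^{(T)}}L_\lambda^*(c),$$
and call $h$ its *dual function*. Thus $M=\operatorname{dom}h$, $Z=\{c\in M:h(c)=p(c)\}$, and $A=\operatorname{dom}\partial p$ by [13, Corollary 23.5.3]. The next two lemmas are standard (cf. [7, Lemma 3.1] and [6, Chapter 8]).

**Lemma 2.1.** *The function $h$ is sublinear and $\operatorname{cl}h=p$. In particular $h$ determines $E$, the sets $M,A,Z$ are cones, $M$ is convex, and* (a) *holds.*

**Proof.** From $L_\lambda\le i_E$ we get $h\ge p$, and $\lambda=0$ gives $h(0)=0$. Sublinearity follows from $L_{\lambda+\mu}=L_\lambda+L_\mu$ and $L_{s\lambda}=sL_\lambda$ for $s>0$. Moreover $h^*=\sup_\lambda L_\lambda=i_E$, whence $\operatorname{cl}h=p$. Therefore $M\subset\operatorname{dom}p\subset\operatorname{cl}M$, and on $\operatorname{ri}M$ the function $p$ agrees with $h$ and is subdifferentiable [13, Theorems 7.4 and 23.4]. □

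A *linear system* has $C=\mathbb{R}^n$ and $f_t=\langle a_t,\cdot\rangle-b_t$. Its dual function is
$$c\mapsto\inf\Big\{\sum\nolimits_t\lambda_tb_t:\ \lambda\in\mathbb{R}_+^{(T)},\ \sum\nolimits_t\lambda_ta_t=c\Big\}. \tag{3}$$

**Lemma 2.2.** *Every sublinear $h$ is the dual function of the linear system $\{\langle a,x\rangle\le b,\ (a,b)\in\operatorname{epi}_sh\}$.*

**Proof.** The system is consistent because $h$ has a linear minorant. The function (3) majorizes $h$ by sublinearity, and single constraints give the reverse inequality. □

We also need a conic form of the countable convexity of convex sets in finite dimensions [14].

**Lemma 2.3.** *A convex cone in $\mathbb{R}^m$ contains the sum of every convergent series of its elements.*

**Proof.** Let $G$ be the convex cone generated by the terms $v_1,v_2,\dots$, and choose $k$ such that $v_1,\dots,v_k$ span the linear hull of $G$. Then $v_1+\dots+v_k\in\operatorname{ri}G$, while the remainder of the series lies in $\operatorname{cl}G$. Hence the sum lies in $\operatorname{ri}G$. □

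Let $M$ be a convex cone. Each $c\in M$ lies in the relative interior of exactly one face $M_c$ of $M$ [13, Theorem 18.2]. This face is a convex cone, and whenever $c$ is a finite sum of elements of $M$, all of them belong to $M_c$. The *facewise closure* of $U\subset M$ is
$$\operatorname{cl}_MU:=\{c\in M:\ c\in\operatorname{cl}(U\cap M_c)\}.$$
As $\operatorname{ri}M_c$ is open in $M_c$, this operation takes the closure separately in the relative interior of each face. It is therefore idempotent, it maps cones to cones, and (c) means that $\operatorname{cl}_MZ=Z$.

A convex function which is finite on $M$ is continuous relative to each $\operatorname{ri}M_c$ [13, Theorem 10.1]. Consequently, for two such functions $u$ and $v$,
$$u\le v\ \text{ on } U\quad\Longrightarrow\quad u\le v\ \text{ on }\operatorname{cl}_MU. \tag{4}$$

## 3. Minsup duality with arbitrary index sets

**Lemma 3.1.** *Every profile is admissible.*

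**Proof.** Lemma 2.1 gives (a), and (4) applied to $h$ and $p$ gives (c). Write $E=\bigcup_kE_k$ with $E_k$ non-empty and compact. Then
$$A=\bigcup\nolimits_k\{c:\ p(c)\le i_{E_k}^*(c)\}. \tag{5}$$
Each of these sets is closed, since $p$ is lsc and $i_{E_k}^*$ is continuous. □

For the converse we first build the feasible set. A non-convex subdifferential domain appears in [13, Section 23], and further examples are constructed in [12]. The next lemma realizes every nearly convex $F_\sigma$ cone.

**Lemma 3.2.** *Let $K$ be a closed convex cone and let $A$ be an $F_\sigma$ cone with $\operatorname{ri}K\subset A\subset K$. There is a non-empty closed convex set $E_0$ whose support function $p_0$ satisfies $\operatorname{dom}p_0=K$ and $\operatorname{dom}\partial p_0=A$.*

**Proof.** We may assume that $\operatorname{int}K\ne\emptyset$, by working in the linear hull of $K$ and adding $K^\perp$ to the resulting set. If $K=\mathbb{R}^n$, take $E_0=\{0\}$. Otherwise put
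$$N:=K^-\cap\mathbb{S},\qquad\delta(c):=\min_{\nu\in N}\langle c,-\nu\rangle .$$
The function $\delta$ is superadditive and positively homogeneous. It is positive on $\operatorname{int}K$, zero on $\operatorname{bd}K$, and negative outside $K$.

Write $A\cap\mathbb{S}$ as an increasing union of compact sets $A_k$, $k\ge1$, and define
$$R_k:=A_k\cup(1-\tfrac1k)\mathbb{B},\qquad E_0:=\operatorname{cl}\operatorname{co}\bigcup\nolimits_k(R_k+kN).$$
Then
$$p_0(c)=\sup\nolimits_k\big(i_{R_k}^*(c)-k\delta(c)\big). \tag{6}$$
Hence $p_0=+\infty$ outside $K$, $p_0\le|\cdot|$ on $K$, and $p_0=|\cdot|$ on $\operatorname{bd}K$. In particular $p_0$ is subdifferentiable at $0$ and on $\operatorname{int}K$. It remains to examine $c\in\mathbb{S}\cap\operatorname{bd}K$.

If $c\in A_k$, choose $\nu\in N$ orthogonal to $c$. The point $x=c+k\nu\in E_0$ satisfies $\langle c,x\rangle=1=p_0(c)$, so $x\in\partial p_0(c)$.

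Now let $c\notin A$, and suppose that $x\in\partial p_0(c)$. Fix $z$ with $\delta(z)=1$ and an integer $m\geq1$ with $|z|-m<\langle z,x\rangle$. Since $R_m$ is a compact subset of $\mathbb{B}$ not containing $c$, we have $\alpha:=i_{R_m}^*(c)<1$. For $s>0$ we also have $\delta(c+sz)\ge s$. Treating the indices $k\le m$ and $k>m$ separately in (6), we obtain
$$1+s\langle z,x\rangle\le p_0(c+sz)\le\max\{\alpha+s|z|,\ 1+s(|z|-m)\}.$$
This is false for small $s$. □

The next lemma produces a gap with a prescribed zero set.

**Lemma 3.3.** *Let $M$ be a convex cone, let $U\subset M$ be a cone, and put*
$$q_U(c):=\inf\Big\{2|v|+\sum_{i=1}^k|u_i|:\ k\ge1,\ v\in M,\ u_i\in U,\ c=v+\sum_{i=1}^ku_i\Big\}.$$
*Then $q_U$ is sublinear with domain $M$, and $|\cdot|\le q_U\le2|\cdot|$ on $M$. Moreover, $q_U(c)=|c|$ if and only if $c\in\operatorname{cl}_MU$.*

**Proof.** The first two assertions follow from the definition. Since $q_U=|\cdot|$ on $U$, (4) gives equality on $\operatorname{cl}_MU$.

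Let $c\in M\setminus\operatorname{cl}_MU$, normalized so that $|c|=1$. The closed cone $\operatorname{cl}(U\cap M_c)$ does not contain $c$. Hence there is $\alpha\in[\frac12,1[$ such that $\langle c,u\rangle\le\alpha|u|$ for all $u\in U\cap M_c$. In any decomposition $c=v+\sum u_i$ as above, all the terms lie in $M_c$, so
$$1=\langle c,c\rangle\le|v|+\alpha\sum|u_i|\le\alpha\Big(2|v|+\sum|u_i|\Big).$$
Thus $q_U(c)\ge1/\alpha>1$. □

**Theorem 3.4.** *A triple of cones in $\mathbb{R}^n$ is the profile of a system if and only if it is admissible. The system can then be chosen linear, with a feasible set depending only on $A$.*

**Proof.** Necessity is Lemma 3.1. Let $(M,A,Z)$ be admissible. Apply Lemma 3.2 with $K=\operatorname{cl}A=\operatorname{cl}M$, and set
$$E:=E_0+2\mathbb{B},\qquad p:=i_E^*=p_0+2|\cdot|,\qquad h:=p_0+|\cdot|+q_Z. \tag{7}$$
The function $h$ is sublinear with domain $M$. By Lemma 3.3 and (c), the points of $M$ at which $h=p$ are exactly those of $Z$. Since $Z\supset\operatorname{ri}M=\operatorname{ri}\operatorname{dom}p$, we have $\operatorname{cl}h=p$ [13, Corollary 7.3.4].

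Lemma 2.2 provides a linear system with dual function $h$, and by Lemma 2.1 its feasible set is $E$. Finally, a linear form attains its supremum on $E$ if and only if it does so on $E_0$, that is, if and only if it belongs to $A$. □

**Remark 3.5.** Let $K$ be any closed convex cone and let $K_0:=\{0\}\cup\operatorname{ri}K$. Both $(K,K,K_0)$ and $(K,K_0,K)$ are admissible. So minsup duality can fail at every non-zero objective outside the scope of Theorem 1.1. On the relative boundary of $K$, it can fail through a finite gap alone or through non-attainment alone.

**Remark 3.6.** Dual attainment can be prescribed at the same time. Given a cone $S\subset M$, add the constraints $\langle a,x\rangle\le h(a)$, $a\in S$, to the system above. The dual function is unchanged, and $(D_c)$ is solvable for $c\in S$.

Conversely, let $\lambda$ attain the infimum (3) at $c\in M\setminus\{0\}$. Then $h(c)\le\sum\lambda_th(a_t)\le\sum\lambda_tb_t=h(c)$. Thus $\lambda$ uses only added constraints, and (7) forces $|c|=\sum\lambda_t|a_t|$. Some $a_t\in S$ is therefore a positive multiple of $c$, and $c\in S$.

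We can now describe the minsup cones without reference to $M$, $A$ or $Z$.

**Theorem 3.7.** *A cone $W\subset\mathbb{R}^n$ is the minsup cone of a system (equivalently, of a linear system) if and only if it is nearly convex and is a relative $F_\sigma$ subset of $\widehat W:=\operatorname{cl}_{\operatorname{co}W}W$.*

**Proof.** Let $W=A\cap Z$ come from a system. It is nearly convex because $\operatorname{ri}M\subset W\subset M$. Applying (4) in the cone $\operatorname{co}W$ gives $\widehat W\subset Z$, so $W=A\cap\widehat W$.

Conversely, let $W$ be nearly convex, with $W=S\cap\widehat W$ for some $F_\sigma$ set $S$. Put
$$M:=\operatorname{co}W,\qquad Z:=\widehat W,\qquad A:=\{0\}\cup\mathbb{R}_+(S\cap\mathbb{S}\cap\operatorname{cl}M).$$
The cones $A\cap Z$ and $W$ agree on $\mathbb{S}$, so they coincide. The triple is admissible, and Theorem 3.4 applies. □

## 4. Minsup duality in ordinary programs

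The systems of Section 3 have uncountably many constraints. We now determine what finitely many constraints can produce. Every non-empty closed convex set is the zero set of a non-negative $C^\infty$ convex function [1]. Here we need to preserve the dual function as well.

**Theorem 4.1.** *For a sublinear function $h$ on $\mathbb{R}^n$, the following are equivalent:*

(i) *$h$ is the dual function of a single constraint $g(x)\le0$, with $C=\mathbb{R}^n$ and $g$ convex, non-negative, Lipschitz and $C^\infty$.*

(ii) *$h$ is the dual function of a system with $T$ at most countable.*

(iii) *$h$ is the dual function of a linear system with $T$ compact and $t\mapsto(a_t,b_t)$ continuous.*

(iv) *$\operatorname{epi}_sh$ is an $F_\sigma$ set.*

**Proof.** (i) ⇒ (ii) is trivial.

(ii) ⇒ (iv). Fix a finite set $J\subset T$. For multipliers $\lambda$ with support $J$,
$$L_\lambda^*(c)=\sup\Big\{\langle c,x\rangle-\sum_{t\in J}\lambda_tf_t(x):\ x\in C\cap\bigcap_{t\in J}\operatorname{dom}f_t\Big\}$$
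is lsc in $(c,\lambda)$. Hence $\{(c,r,\lambda):\lambda\in\,]0,+\infty[^J,\ L_\lambda^*(c)<r\}$ is $\sigma$-compact. The set $\operatorname{epi}_sh$ is the union of the projections of these countably many sets.

(iii) ⇒ (iv). By (3), $\operatorname{epi}_sh$ is the sum of $\{0\}\times\,]0,+\infty[$ and the convex cone generated by a compact set.

For the remaining implications, write $\operatorname{epi}_sh$ as an increasing union of non-empty compact sets $R_j$, and let $\rho_j\ge1$ bound the norm on $R_j$.

(iv) ⇒ (iii). Take as coefficient vectors the elements of the compact set $\{0\}\cup\bigcup_j(j\rho_j)^{-1}R_j$. They generate the same convex cone as $\operatorname{epi}_sh$, so (3) and Lemma 2.2 apply.

(iv) ⇒ (i). The function
$$\varphi_j(x):=\max\{\langle a,x\rangle-b:\ (a,b)\in\operatorname{co}(R_j\cup\{0\})\}$$
is convex, non-negative and $\rho_j$-Lipschitz. Let $g_j$ be the convolution of $\max\{\varphi_j-1/j,0\}$ with a symmetric $C^\infty$ probability density supported in $(j\rho_j)^{-1}\mathbb{B}$. Jensen's inequality and the Lipschitz bound give
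$$\max\{\varphi_j-1/j,\,0\}\le g_j\le\varphi_j. \tag{8}$$
Choose $w_j>0$ such that $w_j\rho_j\le2^{-j}$ and all derivatives of $w_jg_j$ of orders $0,\dots,j$ are bounded by $2^{-j}$ on $j\mathbb{B}$. Then $g:=\sum_jw_jg_j$ is convex, non-negative, Lipschitz and $C^\infty$. It vanishes at every $x$ such that $\langle\cdot,x\rangle\le h$, so the constraint $g\le0$ is consistent. Let $h_g=\inf_{\lambda\ge0}(\lambda g)^*$ be its dual function.

If $h(a)<b$, then $(a,b)\in R_j$ for all large $j$. By (8), $g/w_j\ge\langle a,\cdot\rangle-b-1/j$, and so $h_g(a)\le b+1/j$. This proves $h_g\le h$.

For the reverse inequality, consider
$$R:=\Big\{\sum\nolimits_jw_jv_j:\ v_j\in\operatorname{co}(R_j\cup\{0\})\Big\}.$$
This set is convex, and it is compact as a continuous image of a product of compact sets. Lemma 2.3, applied to the convex cone $\operatorname{epi}h$, shows that $R\subset\operatorname{epi}h$.

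For $\lambda\ge0$, the function $u_\lambda(c):=\inf\{b:(c,b)\in\lambda R\}$ is therefore proper, lsc, convex, and at least $h$. Its conjugate is $\lambda\sum_jw_j\varphi_j$, which majorizes $\lambda g$ by (8). Hence $(\lambda g)^*\ge u_\lambda^{**}=u_\lambda\ge h$, and $h_g\ge h$. □

**Remark 4.2.** For a finite convex objective $f$, Fenchel's theorem shows that the Lagrangian dual value is $\sup_c\big(-f^*(-c)-h(c)\big)$. So the single constraint in (i) reproduces the primal and dual values of a countable system for all such objectives at once.

**Remark 4.3.** The function $g$ cannot in general be real analytic. For an analytic convex $g$, either the Slater condition holds, or $E$ is the zero set of $g$. In the second case $E$ contains the line through any two of its points, so $\operatorname{dom}p$ is a linear subspace. In both cases $h=p$.

**Theorem 4.4.** *A triple $(M,A,Z)$ of cones in $\mathbb{R}^n$ is the profile of an ordinary system if and only if it is admissible and*

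**(d)** *$M$ is $F_\sigma$, and $Z=\bigcap_{k\ge1}\operatorname{cl}_MU_k$ for some $F_\sigma$ cones $U_k\subset M$.*

*Each of the classes of systems in Theorem 4.1(i)–(iii) has exactly these profiles. Their cones $Z$ and $W$ are $F_{\sigma\delta}$ sets.*

**Proof.** The dual function determines the profile, so by Theorem 4.1 we have to identify the profiles for which $\operatorname{epi}_sh$ is $F_\sigma$. Let $\mathcal F$ be the class of functions $u:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ whose strict epigraph is $F_\sigma$ or, equivalently, whose strict sublevel sets are all $F_\sigma$. This class contains the lsc functions and is stable under finite sums and countable infima.

Assume that $h\in\mathcal F$. Then $M$ is $F_\sigma$, and so are the cones
$$U_k:=\{0\}\cup\{c\in M:\ h(c)<p(c)+|c|/k\}. \tag{9}$$
Indeed, the second set in (9) is the union, over rational $r$, of $[h<r]\cap[p+|\cdot|/k>r]$, and $p$ is lsc. By (4),
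$$Z\subset U_k\subset\operatorname{cl}_MU_k\subset\{c\in M:\ h(c)\le p(c)+|c|/k\}.$$
Hence $Z=\bigcap_kU_k=\bigcap_k\operatorname{cl}_MU_k$. This proves (d) and the last assertion.

Conversely, let an admissible triple satisfy (d), and put $q:=\sum_{k\ge1}2^{-k}q_{U_k}$. By Lemma 3.3, $q$ is sublinear with domain $M$, it majorizes $|\cdot|$, and it equals $|\cdot|$ exactly on $Z$. The proof of Theorem 3.4 shows that $h:=p_0+|\cdot|+q$ yields the required profile.

It remains to check that $q\in\mathcal F$. Each set $[q_{U_k}<r]$ is a countable union of continuous images of $\sigma$-compact sets, so $q_{U_k}\in\mathcal F$. Since $q_{U_k}\le2|\cdot|$ on $M$,
$$q=\inf_{m\ge1}\Big(\sum_{k\le m}2^{-k}q_{U_k}+2^{1-m}|\cdot|\Big)\in\mathcal F. \qquad\square$$

**Corollary 4.5.** *Let $W\subset\mathbb{R}^n$ be a nearly convex cone and let $K:=\operatorname{cl}W$.*

(i) *If $n\le3$, then $W$ is the minsup cone of an ordinary system if and only if it is $F_{\sigma\delta}$ and meets every two-dimensional subspace in an $F_\sigma$ set.*

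(ii) *If every proper face of $K$ has dimension at most one, then $W$ is the minsup cone of an ordinary system if and only if it is $F_{\sigma\delta}$. One can then take $M=A=K$.*

**Proof.** Necessity of the $F_{\sigma\delta}$ condition is part of Theorem 4.4. If $\Pi$ is a two-dimensional subspace, then $M\cap\Pi$ consists of its relative interior, the origin and at most two half-lines. Both $h$ and $p$ are continuous on that relative interior. Hence $Z\cap\Pi$ is $F_\sigma$, and so is $W\cap\Pi$.

For sufficiency, let $O$ be the union of the relative interiors of the faces of $K$ of dimension at least two. In both cases, a proper face of this kind can only be a two-dimensional face of a three-dimensional cone. The relative interiors of such faces are disjoint and open in $\operatorname{bd}K$, so there are countably many of them. Thus $K\setminus O$ is closed and $W\cap O$ is $F_\sigma$. Put
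$$M:=K,\qquad A:=(K\setminus O)\cup(W\cap O),\qquad Z:=W\cup O.$$
Then $A\cap Z=W$, and $A=K$ in case (ii).

Every cone between $O$ and $K$ is facewise closed, because a cone contained in a line is closed. Writing $Z\cap\mathbb{S}$ as a countable intersection of $F_\sigma$ subsets of $K\cap\mathbb{S}$, we obtain (d). Theorem 4.4 now applies. □

**Example 4.6.** Let $K=\{c\in\mathbb{R}^3:c_3\ge(c_1^2+c_2^2)^{1/2}\}$ and $c(\theta)=(\cos2\pi\theta,\sin2\pi\theta,1)$ for $\theta\in[0,1[$. The numbers that are normal in base 2 form an $F_{\sigma\delta}$ set which is not $G_{\delta\sigma}$ [11].

Corollary 4.5(ii) gives a single $C^\infty$ convex constraint on $\mathbb{R}^3$ for which every $(P_{c(\theta)})$ is solvable, every dual value $\sup(D_{c(\theta)})$ is finite, and
$$\min(P_{c(\theta)})=\sup(D_{c(\theta)})\quad\Longleftrightarrow\quad\theta\text{ is normal in base }2.$$
Consequently, no extension of the generalized Clark-Duffin Theorem [7, Corollary 4.14] whose hypothesis selects a $G_{\delta\sigma}$ set of objectives for each system can be both necessary and sufficient.

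The restriction $n\le3$ in Corollary 4.5(i) is sharp.

**Theorem 4.7.** *For $n\ge4$ there is a convex $G_\delta$ cone in $\mathbb{R}^n$ which is the minsup cone of a linear system, but of no system with at most countably many constraints.*

**Proof.** We work in $\mathbb{R}^4\times\{0\}\subset\mathbb{R}^n$. Let $I=[0,1]$ and
$$K:=\{c:(c_1^2+c_2^2)^{1/2}\le c_4,\ 0\le c_3\le c_4\},\qquad\gamma(\theta,s):=(\cos\theta,\sin\theta,s,1),\quad(\theta,s)\in I^2 .$$
Choose a Borel set $\Theta\subset I$ belonging to no finite Borel class [10, Theorem 22.4]. It is the image, under a continuous injection $\tau$, of a relatively closed set of irrationals in $I$ [10, Theorem 13.7]. The set $H$ of pairs $(\tau(s),s)$ is $G_\delta$ in $I^2$, and it projects injectively onto $\Theta$. Put
$$W:=\{0\}\cup\operatorname{ri}K\cup\{r\gamma(\theta,s):r>0,\ (\theta,s)\in H\}.$$
This is a $G_\delta$ cone. It is convex, since the sum of two non-proportional elements of the last set lies in $\operatorname{ri}K$. Hence $\widehat W=W$, and Theorem 3.7 provides a linear system with minsup cone $W$.

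Suppose that $W=A\cap Z$ for a countable system with profile $(M,A,Z)$. For $S\subset\mathbb{R}^n$ write $S(\theta):=\{s\in I:\gamma(\theta,s)\in S\}$. Then $M(\theta)$ is an interval and $\Theta=\{\theta:W(\theta)\ne\emptyset\}$. Observe that
$$\{\theta:S(\theta)\cap J\ne\emptyset\}\text{ is }F_\sigma\quad\text{whenever }S\text{ is }F_\sigma\text{ and }J\text{ is an interval.} \tag{10}$$
With $U_k$ as in (9), write $A=\bigcup_mA_m$ and $A\cap U_k=\bigcup_iS_{k,i}$, all the pieces being compact.

The set $W(\theta)$ contains an interior point of $M(\theta)$ if and only if:

> there are $m$ and rationals $r_1<r_2<r_3<r_4$, with $r_1,r_4\in M(\theta)$, such that $(A_m\cap U_k)(\theta)$ meets $[r_2,r_3]$ for every $k$.

For the "if" part, take a cluster point of the points so obtained, and use the continuity of $(h-p)(\gamma(\theta,\cdot))$ on $]r_1,r_4[$. The "only if" part follows from $Z\subset U_k$.

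The set $W(\theta)$ contains $\sup M(\theta)$ if and only if:

> $M(\theta)\ne\emptyset$, and for every $k$ there is $i$ such that $S_{k,i}(\theta)$ meets every interval $]r,+\infty[$, $r$ rational, that $M(\theta)$ meets.

Indeed, the condition on $i$ says that the compact set $S_{k,i}(\theta)\subset M(\theta)$ contains $\sup M(\theta)$. The point $\inf M(\theta)$ is treated symmetrically.

Thus $\Theta$ is obtained from sets of the form (10) by finitely many rounds of complements, countable unions and countable intersections. So it belongs to a finite Borel class, a contradiction. □

## 5. Minsup duality with and without local compactness

Let $X$ again be a locally convex Hausdorff space, and let $V\subset X^*$ be an $n$-dimensional subspace, identified with $\mathbb{R}^n$. The *profile on $V$* of a system is formed by the intersections of its three cones with $V$. We denote it again by $(M,A,Z)$.

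The functions $h\ge p$ are sublinear by the same argument as before. So $M$ is convex, $Z\subset M$, and (4) gives (c), without any further assumption.

**Theorem 5.1.** *Fix $X$ and $V$, and consider the systems on $X$ that satisfy* (1) *and for which* (2) *holds at some $c_0\in V$. Their profiles on $V$ are exactly the admissible triples. If $T$ is required to be at most countable, they are exactly the admissible triples satisfying* (d).

**Proof.** Consider such a system. Theorem 1.1 gives $c_0\in M$. We claim that
$$b\in V,\quad p(b)<+\infty,\quad\varepsilon>0\quad\Longrightarrow\quad b+\varepsilon c_0\in A\cap Z. \tag{11}$$
Both $b$ and $c_0$ are non-positive on $E_\infty$. So if $d\in E_\infty$ and $\langle b+\varepsilon c_0,d\rangle\ge0$, both vanish at $d$, and (2) at $c_0$ gives $-d\in E_\infty$. Hence (2) holds at $b+\varepsilon c_0$, and Theorem 1.1 proves (11).

Letting $\varepsilon\to0$ in (11) shows that $A\subset\operatorname{cl}M$. If $c\in\operatorname{ri}M$, then $c-\varepsilon c_0\in M$ for small $\varepsilon$, so $c\in A\cap Z$. This proves (a).

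By (1), the closed convex set $E\subset[L_\lambda\le0]$ is weakly locally compact. Let $Q$ be a weakly compact neighborhood in $E$ of some $x_0\in E$. By convexity, the weakly compact sets $E_k:=E\cap(x_0+k(Q-x_0))$ cover $E$. Their support functions are finite, hence continuous, on $V$, and (5) gives (b).

If $T$ is countable, the proof of (ii) ⇒ (iv) in Theorem 4.1 applies to the restriction of $h$ to $V$. Then (d) follows from (9) as before.

Conversely, take a basis $c_1,\dots,c_n$ of $V$ and vectors $x_1,\dots,x_n\in X$ biorthogonal to it. Let $C$ be their linear hull, and compose the constraints given by Theorem 3.4 or Theorem 4.4 with $x\mapsto(\langle c_i,x\rangle)_{i\le n}$. The resulting system has the prescribed profile on $V$. It satisfies (1) with $\lambda=0$, and (2) on $\operatorname{ri}M$. □

It is known that the set of norm attaining functionals on a Banach space can fail to be Borel [9]. The last result shows that, without (1), the restrictions noted at the beginning of this section are the only ones, even when (2) holds for all objectives.

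**Theorem 5.2.** *Let $M,A,Z\subset\mathbb{R}^n$ be cones such that $M$ is convex, $Z\subset M$ and* (c) *holds. There are a Banach space $X$, an $n$-dimensional subspace $V\subset X^*$, and a system with bounded feasible set whose profile on $V$ is $(M,A,Z)$. In particular, every cone in $\mathbb{R}^n$ occurs in this way as $A\cap Z$.*

**Proof.** Let $J:=\operatorname{int}\mathbb{B}\cup(A\cap\mathbb{S})$, and let $\Sigma$ be the set of non-negative elements of $\ell_1(J)$ with sum one. Put $\Lambda\xi:=\sum_{v\in J}\xi_vv$. The supremum of $\langle c,\Lambda\xi\rangle$ over $\Sigma$ equals $|c|$, and it is attained exactly when $c\in A$.

Take $X:=\ell_1(J)\times\mathbb{R}^n\times\ell_2$ and $C:=\Sigma\times\mathbb{R}^n\times\ell_2$. Let $c\in\mathbb{R}^n$ act on $X$ by $(\xi,y,u)\mapsto\langle c,\Lambda\xi+y\rangle$, and impose the constraints
$$\langle a,y\rangle-q_Z(a)\le0\ \ (a\in M),\qquad|y|-1-u_1\le0,\qquad\pm(u_k-u_{k+1})\le0\ \ (k\ge1).$$
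The last group forces $u=0$. Since $q_Z\ge|\cdot|$, the feasible set is $\Sigma\times\mathbb{B}\times\{0\}$. Hence $p=2|\cdot|$ on $V$, and the primal value is attained exactly on $A$.

A multiplier involves only finitely many constraints of the last group. These vanish at $u=s(e_1+\dots+e_m)$ for $m$ large and all $s$, where $(e_k)$ is the canonical basis of $\ell_2$. Letting $s\to+\infty$, we see that the Lagrangian is unbounded below unless the multiplier of the middle constraint is zero. In that case the last group contributes a linear form in $u$, so its multipliers are best taken to be zero.

By (3) and the sublinearity of $q_Z$, we conclude that $h=|\cdot|+q_Z$ on $V$. Lemma 3.3 then gives the prescribed $M$ and $Z$. For the final assertion, take $M=Z=\mathbb{R}^n$. □

**Remark 5.3.** In the systems constructed for Theorems 3.4 and 4.4, the cone $\operatorname{dom}p$ of objectives with finite primal value equals $\operatorname{cl}M$. We have not determined which non-closed cones $\operatorname{dom}p$ are compatible with a given profile, nor the profiles on infinite dimensional spaces of objectives.
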